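# Deterministic Scheduling with Single-bit State Feedback under Worst-Case Traffic: Logarithmic Throughput Loss or Quasi-polynomial Backlog

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by medium access with little control overhead, we study the scheduling of $N$ queues on a fixed conflict graph when the scheduler sees only which queues are empty. Such *Queue Nonemptiness-Based* (QNB) policies are known to perform well on some special graphs under i.i.d. arrivals. We determine their limits on general graphs, for deterministic policies and worst-case leaky-bucket traffic with load $\rho<1$ and burst parameter $b$. A scheduler that knows the queue lengths can keep the backlog of such traffic at $O((N+b)/(1-\rho))$.

Our main result is a lower bound. For every $\rho\in(0,1)$, $b\ge 2^{200/\rho}$, $\alpha\ge2$ and $N\ge\alpha^{14}$, there is a perfect conflict graph, allowing at most $\alpha$ simultaneous transmissions, on which every deterministic QNB policy can be driven to a backlog of $N^{(\rho\log_2\alpha)/200-1}$. The policy may have unlimited memory. Two simple policies show that the bound is tight in the following senses.

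- At every fixed load, with $b$ fixed as above, the best backlog guarantee over all conflict graphs is $N^{\Theta(\log N)}$. It is attained by a parameter-free policy that is throughput-optimal on every graph.
- With $b=\alpha$ and $N\ge\alpha^{14}$, the largest load at which the backlog can be kept below $N^\kappa$, for a fixed $\kappa\ge1$, is $\Theta(1/\log\alpha)$.

## I. Introduction

A scheduler for a network of inexpensive wireless devices should ask them for as little as possible. The MaxWeight policy of Tassiulas and Ephremides [2] needs every queue length in every slot. It is much cheaper to learn only whether each queue is empty.

Building on [3], Mohan, Gopalan and Kumar [1] showed that this one bit suffices for throughput optimality on short paths and on certain clusters of cliques. Their policies often have smaller delay than MaxWeight. They ask whether non-collocated networks can be stabilized with low delay without queue lengths, and they leave general graphs and non-Bernoulli arrivals open. They also suggest that queue lengths matter little once maximum weight independent sets are easy to find.

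On a general graph, the question needs a traffic model that cannot be learned. If the arrival rates are constant, a scheduler with memory can estimate them and then follow a fixed randomized schedule. The real strength of queue-length feedback is that it also handles traffic that keeps changing [5]. We therefore use the leaky-bucket model of adversarial queueing theory [4], in which arrivals are arbitrary as long as no time window is overloaded.

Three lines of earlier work bear on this setting. The first uses little or no feedback and settles for part of the capacity region. Maximal scheduling guarantees a fraction determined by the interference degree [6], [7], and this fraction can be polynomially small in $N$. Packet-oblivious schedules support adversarial per-link rates below the reciprocal of the chromatic number [8].

The second is the work of Perez-Salazar, Menache, Singh and Toriello [9]. They obtain nearly optimal utilization and service guarantees from empty-nonempty feedback under arbitrary traffic. Their model has a single shared resource, which corresponds to a collocated network.

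The third is non-clairvoyant scheduling [10], where the size of a job is revealed only when it finishes. Im, Kulkarni and Munagala [11] studied the total flow time of $n$ jobs under polytope constraints (see [12] for recent progress). They showed that speed $O(\log n)$ gives a logarithmic competitive ratio, and that deterministic algorithms need speed $\Omega(\sqrt{\log n})$ to achieve this. Theirs is the closest lower bound that we know of. It does not give a superpolynomial backlog for a fixed set of queues, because one batch of work can always be cleared within a logarithmic factor of the optimal time. The same $N$ queues must be made to compound their losses.

### A. Our Contributions and Organization

Let $\alpha$ bound the number of queues that can transmit together. All policies below are deterministic.

- We show that a gated maximum size matching policy has delay $O(b\log\alpha)$ at loads up to $1/(4+4\ln\alpha)$ (Sec. III).
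- We replace the queue lengths in MaxWeight by a slowly growing function of the time since each queue was last empty (Sec. IV). The resulting policy is throughput-optimal on every conflict graph. For fixed $\rho<1$ and $b$, a tuned version has worst-case backlog $N^{O(\log 2\alpha)}$ and a parameter-free version has $N^{O(\log N)}$.
- We prove the lower bound stated in the abstract (Sec. V). It holds at every positive load once $b$ exceeds a constant depending on that load. The graphs are perfect, and their maximum weight independent sets can be found in linear time. Under worst-case traffic, therefore, an easy independent set problem does not make queue lengths dispensable.

The lower bound makes no claim about i.i.d. arrivals or about the expected backlog of randomized policies.

## II. The Scheduling Problem: Models and Notation

### A. The Queueing Model

The queues are the $N$ vertices of a conflict graph $G$, whose independence number is at most $\alpha$. We identify a set of queues with its indicator vector. The capacity region $\Lambda$ is the convex hull of the independent sets.

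The system starts empty. At the beginning of slot $t\ge1$, a vector $A(t)$ of packets arrives, giving queue lengths $Q(t)$ and the *occupancy vector* $\zeta(t)$, where $\zeta_i(t)=\mathbb I\{Q_i(t)>0\}$. The scheduler then chooses an independent set $S(t)$. The departures are $D_i(t)=S_i(t)\zeta_i(t)$, and
$$Q(t+1)=Q(t)-D(t)+A(t+1).$$

**Definition.** A *QNB policy* chooses $S(t)$ as a deterministic function of $\zeta(1),\dots,\zeta(t)$. It may depend on $G$ and on the traffic parameters below.

This class contains the deterministic policies of [1] that use the current occupancy vector.

### B. Traffic and Performance Metric

For $q\ge0$, let $\|q\|=\min\{\tau\ge0:q\in\tau\Lambda\}$ be the fractional time needed to clear $q$. This function is monotone and subadditive, and $\max_iq_i\le\|q\|\le\sum_iq_i$. A basic optimal solution of the defining linear program uses at most $N$ independent sets. Rounding its coefficients up shows that
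$$\text{every integer vector } q\ge0 \text{ is a sum of at most } \|q\|+N \text{ independent sets.}\tag{1}$$

**Definition.** Let $0<\rho<1$ and $b\ge1$. An arrival sequence is *$(\rho,b)$-admissible* if every interval $I$ of slots satisfies
$$\Big\|\sum_{t\in I}A(t)\Big\|\le\rho|I|+b .$$

In particular, $A_i(t)\le2b$. We write $\varepsilon=1-\rho$. The *worst-case backlog* of a policy is the supremum of $Q_i(t)$ over all queues, slots and admissible sequences. Its infimum over QNB policies is denoted $B(G,\rho,b)$. A backlog of $B$ in one queue forces some packet to spend at least $B$ slots in the system.

*Remark.* A scheduler that knows $Q(t)$ can work in batches, each of which clears the packets present at its start. By (1), the norms $z_r$ of successive batches satisfy $z_{r+1}\le\rho(z_r+N)+b$. Hence backlog and delay are $O((N+b)/\varepsilon)$. This is our benchmark.

## III. Gated Maximum Size Matching: Low Delay at Logarithmic Load

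The *gated maximum size matching* policy works in cycles and maintains a set $U$ of queues, initially empty.

*At time $t$:*

1. Remove the empty queues from $U$.
2. If $U$ is now empty, begin a new cycle and let $U$ be the set of nonempty queues.
3. Serve a largest independent subset of $U$.

Let $H_\alpha=\sum_{r=1}^\alpha1/r\le1+\ln\alpha$.

**Theorem 1.** If the arrivals are $(\rho,b)$-admissible and $\rho\le1/(4H_\alpha)$, then all delays and queue lengths under this policy are at most $4bH_\alpha$.

*Proof.* We use the analysis of greedy covering in [13]. Consider the first $T$ slots of a cycle that begins with $U\ne\emptyset$, and let $q$ count the departures in these slots. For each queue $i$ initially in $U$, let $t_i$ be the last of these slots in which $i\in U$, and put $y_i=1/|S(t_i)|$. Put $y_i=0$ for the other queues. Since $|S(t)|$ does not increase during a cycle,
$$T=\sum_t\sum_{i\in S(t)}\frac1{|S(t)|}\le y\cdot q .$$

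List the members of any independent subset of the initial $U$ in decreasing order of $t_i$. The $r$th member has $|S(t_i)|\ge r$. Thus $y\cdot\sigma\le H_\alpha$ for every independent set $\sigma$, and so $T\le H_\alpha\|q\|$.

Every packet present at the start of a cycle leaves during that cycle. The packets counted by $q$ therefore arrived in the current or the previous cycle. If the latter had length $T'$, then
$$T\le H_\alpha\big(\rho(T+T')+b\big)\le (T+T')/4+bH_\alpha .$$
A cycle that begins with $U=\emptyset$ lasts one slot. By induction, every cycle lasts at most $2bH_\alpha$ slots. This bounds the delays, and hence the queue lengths. ∎

## IV. Age-Weighted Policies: Throughput Optimality on Every Conflict Graph

The *age* of Queue $i$ is $a_i(t)=0$ if the queue is empty, and $a_i(t)=a_i(t-1)+1$ otherwise. It can be computed from the occupancy bits. Let $g:[1,\infty)\to[1,\infty)$ be nondecreasing, and set $g(0)=0$. The policy $\pi_g$ is defined as follows.

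*At time $t$:* serve an independent set $\sigma$ that maximizes $\sum_{i\in\sigma}g(a_i(t))$, with ties broken by a fixed rule.

Weights based on packet waiting times appear in [14], and slowly growing functions of queue lengths appear in [15]. Neither quantity is observable here. Our reason for a slowly growing $g$ is that most packets then leave with nearly the weight they had on arrival.

**Theorem 2.** There is an absolute constant $C$ such that the following hold on every conflict graph.

(a) For a suitable $\eta>0$ depending on $N$, $b$ and $\varepsilon$, let $g(a)=a^\eta$. Under $(\rho,b)$-admissible arrivals, $\pi_g$ keeps all delays and queue lengths below
$$(2Nb/\varepsilon)^{C\varepsilon^{-1}\ln(2\alpha/\varepsilon)}.$$

(b) Let $g^*(a)=e^{\sqrt{\ln a}}$. For all $\rho<1$ and $b\ge1$, under $(\rho,b)$-admissible arrivals, $\pi_{g^*}$ keeps all delays and queue lengths below
$$\exp\big(C\varepsilon^{-2}\ln^2(2Nb/\varepsilon)\big).$$

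(c) Suppose that the arrivals are random and adapted to a filtration $(\mathcal F_t)$. Suppose that for some $\rho<1$ and $b\ge1$ we have $A_i(t)\le2b$ and
$$\big\|\,\mathbb E[A(t+1)+\dots+A(t+\ell)\mid\mathcal F_t]\,\big\|\le\rho\ell+b\quad\text{for all }t,\ell .$$
Then, under $\pi_{g^*}$, every moment of every queue length is bounded uniformly in time.

Part (c) covers bounded i.i.d. arrivals, and bounded arrivals modulated by a finite irreducible Markov chain, with mean in the interior of $\Lambda$. So $\pi_{g^*}$ is throughput-optimal in the sense of [1]. The proof is in Appendix B.

## V. A Lower Bound for All QNB Policies

**Theorem 3.** Let $0<\rho<1$ and $b\ge2^{200/\rho}$, and let $\alpha\ge2$ and $N\ge\alpha^{14}$ be integers. There is a perfect conflict graph $G$ with $N$ queues and independence number at most $\alpha$ such that
$$B(G,\rho,b)\ \ge\ N^{(\rho\log_2\alpha)/200-1}.$$

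Let $B^*(N,\alpha,\rho,b)$ be the maximum of $B(G,\rho,b)$ over graphs with $N$ queues and independence number at most $\alpha$.

**Corollary 4.**

(a) Fix $\rho\in(0,1)$ and $b\ge2^{200/\rho}$. Then $B^*=N^{\Theta(\log\alpha)}$ for $\alpha\ge2^{400/\rho}$ and $N\ge\alpha^{14}$. Over all graphs with $N$ queues, the maximum of $B(G,\rho,b)$ is $N^{\Theta(\log N)}$.

(b) Let $\kappa\ge1$, $b=\alpha\ge2$ and $N\ge\alpha^{14}$. Then $B^*\le N^\kappa$ if $\rho\le1/(4H_\alpha)$, and $B^*>N^\kappa$ if $200(\kappa+1)/\log_2\alpha<\rho<1$.

*Proof.* For (a), combine Theorems 2 and 3, taking $\alpha=\lfloor N^{1/14}\rfloor$ for the last lower bound. For (b), combine Theorems 1 and 3. The lower limit on $\rho$ ensures that $b\ge2^{200/\rho}$. ∎

The proof of Theorem 3 has three steps. First, we construct backlogs that take any QNB policy much longer to clear than they took to inject. Second, we use small backlogs of this kind to keep many queues nonempty. Third, we hide new traffic in whichever of $m$ large backlogs the policy has served least. Each repetition of the third step multiplies the backlog by $2m$, and it can be repeated about $\rho\log\alpha$ times.

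Postponing the choice of the input until the policy has acted is standard in non-clairvoyant lower bounds [10], and hiding work level by level in a tree is in the spirit of [11]. Adding work where the opponent has served least recalls the cup game of [16].

### A. Building Large Conflict Graphs from a Small Switch

Let $\Gamma$ be the conflict graph of the $2\times4$ input-queued switch. Its vertices form an array with two rows and four columns. Two vertices conflict if they share a row or a column.

To *substitute* a graph for a vertex is to replace the vertex by that graph, all of whose vertices inherit the conflicts of the old vertex. Let $G_0$ be a single vertex, and obtain $G_h$ by substituting $G_{h-1}$ for each vertex of $\Gamma$. By induction, $G_h$ has $8^h$ vertices, has independence number $2^h$, and can be partitioned into $4^h$ independent sets.

A *block of height $h$* is a set of queues that induces a copy of $G_h$. If $h\ge1$, it consists of eight *sub-blocks* of height $h-1$, arranged in two rows and four columns.

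### B. Concealing Departures

Fix a QNB policy. The adversary will *declare* occupancy vectors to the policy, and will only afterwards produce arrivals that explain them. All queues start empty, and their declared states follow these rules.

- At the start of a slot, the adversary may *prime* an empty queue, which makes it nonempty.
- A nonempty queue that is scheduled makes a departure. If the queue belongs to an *open* block, the departure is *concealed* and the queue stays nonempty. Otherwise the queue becomes empty.
- All other states remain unchanged.

Concealed departures are explained by *tokens*. A token has a *date*, which is a slot, and a *content*, which is an initially empty set of queues. It stands for one arrival, on that date, to each queue in its content. The adversary has three operations.

**Opening.** A block of height $h$ receives an empty list and $x$ new tokens, where $x$ is a positive multiple of $2^{h+1}$. No date may be later than the first slot in which the block is open. All queues of the block must have been declared nonempty from the earliest date through that slot.

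Each concealed departure is assigned to exactly one open block containing its queue. The departures assigned to a block in one slot form an independent set. If nonempty, this set is appended to the block's list.

**Closing.** For each $r$, the $r$th set on the list is added to the content of the $r$th token. The block is then no longer open.

**Splitting.** As soon as a block with $x$ tokens has $x/2$ sets on its list, it is closed if its height is zero. Otherwise it is replaced by two open sub-blocks, as follows.

1. Each listed set meets at most one sub-block in each row. The lists therefore record at most $x$ meetings with sub-blocks, and some column accounts for at most $x/4$ of them. Let $U_0$ and $U_1$ be the sub-blocks of this column, in rows $0$ and $1$.
2. Give $x/2$ of the tokens to each of $U_0$ and $U_1$. The list of $U_e$ consists of the nonempty intersections of the listed sets with $U_e$.
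3. For each $r$ and each $e\in\{0,1\}$, take the part of the $r$th listed set that lies in row $1-e$ and outside the chosen column. Add it to the content of the $r$th token of $U_e$.

Each new list has at most $x/4$ sets, which is half the number of its tokens. If equality holds, the splitting rule is applied again at once. Closing is thus always possible.

The set added in Step 3 lies in a different row and a different column from $U_e$, so it has no conflict with $U_e$. By induction, the content of a token is always independent. While an open block holds the token, the content is also disjoint from that block and has no conflict with it. This lets one token explain departures at every height.

**Lemma 5.** Stop after any slot and close all open blocks. Let the arrivals consist of one packet for each priming, together with the contents of all tokens on their dates. Then the true occupancy vectors up to that slot equal the declared ones. This remains true if extra packets are added to a queue at slots from which it is declared nonempty until the end.

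*Proof.* Each concealed departure of Queue $i$ corresponds to exactly one occurrence of $i$ in a token. The token is dated no later than the departure, and $i$ is declared nonempty from that date through the departure.

Let $\hat\zeta_i(t)$ be the declared state. Let $c_i(t)$ count the concealed departures of $i$ at slots $\ge t$ whose tokens are dated $\le t$. Let $e_i(t)$ count the extra packets added by slot $t$. We claim that
$$Q_i(t)=\hat\zeta_i(t)+c_i(t)+e_i(t).$$
The last two terms vanish when $\hat\zeta_i(t)=0$, so the identity implies $\zeta_i(t)=\hat\zeta_i(t)$.

The identity holds initially. If it holds up to slot $t$, the policy makes the same decision in slot $t$ in both runs. A departure then lowers both sides by one, through $c_i$ if it is concealed and through $\hat\zeta_i$ otherwise. An arrival in slot $t+1$ raises both sides by one. ∎

A newly opened block and the blocks obtained from it by splitting form a *family*.

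**Lemma 6.** Suppose that a block of height $h$ is opened with $x$ tokens, and that its family changes only through the splitting rule. If queues of the original block have since made departures in at most $t<hx/4$ slots, then the family has an open block of height at least $h-4t/x$.

*Proof.* Give an open block with height $h'$, $x'$ tokens and $d'$ listed sets the potential $h'x'/4-d'$. Just before a split, this equals $h'x'/4-x'/2$. Just after it, the two sub-blocks have total potential at least $(h'-1)x'/4-x'/4$, which is the same number. Closing a block of height zero removes a negative term.

Any two open blocks of the family conflict completely, since they descend from two sub-blocks in one column. So a slot adds a set to at most one of their lists. The total potential is therefore at least $hx/4-t>0$. The open blocks hold at most $x$ tokens in all, so their largest height $h'$ satisfies $h'x/4\ge hx/4-t$. ∎

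### C. Keeping Queues Nonempty with Bounded Bursts

Put
$$s=\lceil2/\rho\rceil,\qquad j=32s,\qquad P=2s\,4^j,\qquad R=j\,4^j/4=4P.$$
Let $m,k,L$ be positive integers with $L>16sk$.

Take $mk$ copies of $G_L$, called *regions*, and let any two regions conflict completely. Call the resulting $n=mk\,8^L$ vertices *sites*. For each site, substitute $8n$ copies of $G_j$, called *cells*, any two of which conflict completely. This is our conflict graph. It has $8^{j+1}n^2$ queues and independence number $2^{L+j}$.

The graph $\Gamma$ is perfect, being the line graph of a bipartite graph, and substitution preserves perfection [17]. So our graph is perfect. A maximum weight independent set is found in linear time by working outwards through the substitutions.

To *restart* a cell at the start of a slot, the adversary does three things. It closes the blocks of the cell's current family, primes the cell's empty queues, and opens the whole cell with $4^j$ tokens dated at that slot. A cell is *live* if its current family has an open block. By Lemma 6, a restarted cell stays live until it has made departures in $R$ slots.

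Time is divided into *frames* of $\tau_0=nR$ slots. Every $P$ slots there is a *round*, so each frame has $4n$ rounds. In a round, the adversary restarts one cell in each site of some independent set of sites.

The restarts are chosen as follows. Let $t_v$ be the number of slots of the previous frame in which site $v$ made a departure, with $t_v=0$ for the first frame. In the current frame, site $v$ restarts its next
$$r_v=\lfloor2t_v/R\rfloor+1\le2n+1$$
cells, in a fixed cyclic order. In the graph of sites, $\|(t_v)\|\le\tau_0$, and hence $\|(r_v)\|\le3n$. By (1), these restarts fit into $4n$ rounds.

**Lemma 7.** At the end of every frame after the first $8n$, each site contains a queue that was declared nonempty throughout the frame and is still nonempty.

*Proof.* Fix a site and such a frame $f$. Every cell of the site has been restarted. Consider the latest restart of each cell, and let $f_0$ be the frame containing the oldest of these.

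By the cyclic order, frames $f_0+1,\dots,f$ contain fewer than $8n$ restarts at this site. Since $r_v>2t_v/R$, the site made departures in fewer than $4nR$ slots during frames $f_0,\dots,f-1$. Frame $f$ adds at most $nR$ such slots.

Only one cell of the site can transmit in a slot. So fewer than $5n$ cells are not live. At most $2n+1\le3n$ cells were restarted in frame $f$. Some cell is therefore live and was not restarted in this frame. Any queue in an open block of its family has the required property. ∎

### D. Multiplying the Backlog

The restarts continue for the rest of the construction. The adversary also creates one further token in every slot whose index is a multiple of $s$. These tokens are used for *large* blocks, which contain at most one queue per site.

If a queue lies both in an open large block and in an open block of its cell, its departures are assigned to the large block. Lemmas 6 and 7 are unaffected, since they use only upper bounds on the number of listed sets.

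A region is *free* if it contains no open large block. For $0\le r\le k$, put
$$\tau_r=(2m)^r\tau_0,\qquad x_r=\frac{\tau_r}{2s}=(2m)^r\,4n\,4^j .$$
Each $x_r$ is a multiple of $2^{L+1}$.

**Lemma 8.** Let $0\le r\le k$. Suppose that $r(m-1)+1$ free regions are given at the start of a frame after the first $8n$. After exactly $\tau_r$ slots, the adversary can open in one of them a large block with $x_r$ tokens and height at least $L-16sr$, leaving the other given regions free.

*Proof.* For $r=0$, let one frame pass. In each site of the given region, choose a queue as in Lemma 7. These queues form a block of height $L$. Open it with $x_0$ of the $\tau_0/s$ further tokens created during the frame.

Suppose that the statement holds for some $r<k$. Apply it $m$ times in succession, each time to regions that are still free. The $(r+1)(m-1)+1$ given regions suffice. This produces $m$ families in distinct regions, each of which follows the splitting rule from its creation onwards. Then wait for $m\tau_r$ more slots. The total time is $2m\tau_r=\tau_{r+1}$.

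At most one region transmits in any slot. So one of the $m$ families has made departures in at most $2\tau_r=4sx_r$ slots. Its original height is at least $L-16sr>16s$. By Lemma 6, it has an open block $U$ of height at least $L-16s(r+1)$.

Every queue of $U$ was declared nonempty throughout the wait. Close all blocks of the $m$ families. Reopen $U$ with the $m\tau_r/s=x_{r+1}$ further tokens created during the wait. ∎

*Proof of Theorem 3.* Let $8n$ frames pass, and apply Lemma 8 with $r=k$. Choose one queue of the resulting block and add it to the content of each of the block's $x_k$ tokens. Stop, close all blocks, and make no later arrivals.

The added packets are extra packets in the sense of Lemma 5. On the resulting arrival sequence the policy therefore behaves as in the declared run, and the chosen queue reaches length at least
$$x_k\ge(2m)^k.\tag{2}$$

*Admissibility.* The priming and the tokens of one restart amount to at most $2\cdot4^j$ independent sets inside the cell. The cells restarted in a round do not conflict, so the whole round has norm at most $2\cdot4^j$. Each further token has norm at most one. The arrivals in an interval $I$ thus have norm at most
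$$\Big(\frac{|I|}P+1\Big)2\cdot4^j+\frac{|I|}s+1\ \le\ \rho|I|+2\cdot4^j+1 .$$
Since $s\le3/\rho$, we have $2\cdot4^j+1\le2^{64s+2}\le2^{200/\rho}\le b$.

*Choice of parameters.* Take
$$L=\lfloor\log_2\alpha\rfloor-j,\qquad k=\Big\lfloor\frac{L-1}{16s}\Big\rfloor,\qquad m=\lfloor N^{1/4}\rfloor .$$
Then
$$k\ \ge\ \frac L{16s}-1\ \ge\ \frac{\rho\log_2\alpha}{48}-4.\tag{3}$$

If $k\le0$, the claimed bound is at most one, and a clique satisfies it. Otherwise $L>16sk$, and the construction applies. Its independence number is $2^{L+j}\le\alpha$, and its number of queues is
$$8^{j+1}m^2k^2\,8^{2L}\le m^2k^2\alpha^6\le m^2\alpha^7\le N.$$
Add queues that conflict with all others and receive no traffic until there are exactly $N$. This preserves perfection and the independence number.

Finally, $2m\ge N^{1/4}$. So (2) and (3) give a backlog of at least $N^{k/4}\ge N^{(\rho\log_2\alpha)/200-1}$. ∎

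*Remark (truncated queue lengths).* Theorem 3 also holds for deterministic policies that observe $\min\{Q_i(t),\theta\}$ for an integer $\theta\ge1$, provided that $b\ge\theta\,2^{200/\rho}$. Let the declared states range over $\{0,\dots,\theta\}$. Priming raises a state to $\theta$, and an unconcealed departure lowers it by one. Queues in open blocks then stay at $\theta$. Multiply $P$, $R$ and the number of tokens per restart by $\theta$. The proof is otherwise the same, with "at level $\theta$" in place of "nonempty" in the conditions on blocks and extra packets.

*Remark (randomization).* Theorem 3 extends to randomized policies whose backlog bound must hold with probability one. There are only countably many finite arrival sequences, so almost every choice of the random bits would give a deterministic policy with the same bound.

## VI. Conclusion and Future Work

Occupancy bits suffice to stabilize every conflict graph at every load below capacity. For deterministic policies under worst-case traffic, however, they cannot always deliver both a constant fraction of capacity and polynomial delay. At a fixed load, with a sufficiently large fixed burst parameter, the best general backlog guarantee is $N^{\Theta(\log N)}$. With bursts of size $\alpha$ and $N\ge\alpha^{14}$, a polynomial guarantee costs a factor $\Theta(\log\alpha)$ in throughput.

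Two questions remain. Our bounds do not determine how the exponent depends on $\rho$, either between $1/\log\alpha$ and a constant or as $\rho\to1$. We also do not know whether a randomized QNB policy can achieve polynomial expected backlog at constant load when the traffic is fixed in advance.

## VII. Appendix

### A. Glossary of Notation

- $N$, $\alpha$: the number of queues, and a bound on the number of simultaneous transmissions.
- $\|q\|$: the fractional time needed to clear the backlog $q$.
- $\rho$, $b$, $\varepsilon$: the load, the burst parameter, and $1-\rho$.
- $\zeta(t)$, $a_i(t)$: the occupancy vector, and the age of Queue $i$.
- $B(G,\rho,b)$: the smallest worst-case backlog of a QNB policy.
- $G_h$: the graph obtained from the $2\times4$ switch by $h$ levels of substitution.

### B. Proof of Theorem 2

Put $\delta=\varepsilon/10$, $M=8Nb/\delta$ and $F=\lceil b/\delta\rceil$, so that $2F\le M$. Suppose that $T_1\ge T_0\ge M$ satisfy
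$$g(a)\le(1+\delta)\,g(a/M)\ \text{ for all }a\ge T_0,\qquad \alpha\,g(T_0)\le\delta\,g(T_1).\tag{4}$$
We choose these numbers in Step 3. Write
$$w_i(t)=g(a_i(t)),\qquad W(t)=w(t)\cdot D(t)=\max_\sigma w(t)\cdot\sigma,\qquad K=2NbT_1.$$

Call $I=\{u_0+1,\dots,u_0+\ell\}$ *congested* if all ages are at most $T_1$ in slot $u_0$, while some age exceeds $T_1$ in every slot of $I$. On such an interval, $W(t)\ge g(T_1)$. All sums over time below are over a congested interval $I$.

**Step 1: departures against arrivals.** We show that
$$(1-2\delta)\sum_tW(t)\le(1+\delta)\sum_tw(t)\cdot A(t)+3Kg(T_1).\tag{5}$$

The sum $\sum_tW(t)$ is the total weight, at departure, of the packets that leave during $I$. A packet arrives and leaves within one busy period of its queue. Let $a'$ and $a$ be the ages of the queue at these two times. There are three kinds of packets.

1. *Packets with $a<T_0$.* In slot $t$ they weigh at most $\alpha g(T_0)\le\delta W(t)$ in total.

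2. *Packets with $a\ge T_0$ and $a'>a/M$.* By (4), each weighs at most $(1+\delta)g(a')$. Those that arrived during $I$ contribute at most $(1+\delta)\sum_tw(t)\cdot A(t)$. At most $K$ arrived earlier, each with $a'\le T_1$. These contribute at most $2Kg(T_1)$.

3. *Packets with $a\ge T_0$ and $a'\le a/M$.* Consider a busy period whose largest age during $I$ is $T\ge T_0$. It has at most $2bT/M=\delta T/(4N)$ such packets, each of weight at most $g(T)$.

   Suppose that the busy period began during $I$, or that $T\ge2T_1$. Then $I$ contains all its slots with ages in $(T/2,T]$. There are at least $T/2$ of these, and each has $W(t)\ge g(T/2)\ge g(T)/2$. The packets therefore weigh at most $\delta/N$ times the sum of $W(t)$ over these slots. Summing over busy periods and queues gives at most $\delta\sum_tW(t)$.

   Each queue has at most one other busy period meeting $I$, and it has $T<2T_1$. Since $g(2T_1)\le2g(T_1)$, these periods contribute at most $\delta T_1g(T_1)\le Kg(T_1)$ in total.

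Adding the three contributions proves (5).

**Step 2: averaging the arrivals.** Define
$$\bar A(u)=\frac1F\sum_{r=1}^FA(u+r),\qquad w_i^+(u)=(1+\delta)w_i(u)+g(T_0).$$

For $1\le r\le F$ we have $w_i(u+r)\le g(a_i(u)+F)\le w_i^+(u)$. The second inequality is immediate if $a_i(u)+F<T_0$. Otherwise $a_i(u)\ge(a_i(u)+F)/2$, and it follows from (4). Also by (4), $w^+(u)\cdot\sigma\le(1+2\delta)W(u)$ for every $u\in I$ and every independent set $\sigma$.

Every slot of $I$ after the first $F$ can be written in exactly $F$ ways as $u+r$ with $u\in I$ and $1\le r\le F$. The arrivals in the first $F$ slots weigh at most $2NbF\,g(2T_1)\le Kg(T_1)$. Hence
$$\sum_tw(t)\cdot A(t)\le\sum_uw^+(u)\cdot\bar A(u)+Kg(T_1).\tag{6}$$

Write $\bar A(u)=\mu(u)+\xi(u)$. For admissible arrivals take $\xi=0$. In part (c) take $\mu(u)=\mathbb E[\bar A(u)\mid\mathcal F_u]$. In both cases $\|\mu(u)\|\le\rho+\delta=1-9\delta$, so
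$$(1+\delta)\,w^+(u)\cdot\mu(u)\le(1+\delta)(1+2\delta)(1-9\delta)W(u)\le(1-6\delta)W(u).$$
Combining this with (5), (6) and $W\ge g(T_1)$, we find that every congested interval of length $\ell$ satisfies
$$(1+\delta)\sum_uw^+(u)\cdot\xi(u)\ \ge\ (4\delta\ell-5K)\,g(T_1).\tag{7}$$

**Step 3: admissible arrivals.** With $\xi=0$, (7) gives $\ell\le5K/(4\delta)$. Ages start at zero and grow by at most one per slot. So all ages and delays are at most $T_1+5K/(4\delta)\le MT_1$, and all queue lengths are at most $2bMT_1$.

For (a), take
$$\eta=\frac{\ln(1+\delta)}{\ln M},\qquad T_0=M,\qquad T_1=M(\alpha/\delta)^{1/\eta}=M^{1+\ln(\alpha/\delta)/\ln(1+\delta)} .$$
Then (4) holds with equality, and the stated bound follows.

For (b), define $T_0$ and $T_1$ by
$$\sqrt{\ln T_0}=2\delta^{-1}\ln M,\qquad \sqrt{\ln T_1}=\sqrt{\ln T_0}+\ln(\alpha/\delta).$$
For $a\ge T_0$,
$$\sqrt{\ln a}-\sqrt{\ln(a/M)}\le\frac{\ln M}{\sqrt{\ln a}}\le\frac\delta2\le\ln(1+\delta).$$
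So (4) holds. Since $\ln T_1\le9\delta^{-2}\ln^2M$, the stated bound follows.

**Step 4: random arrivals.** Use $g^*$, $T_0$ and $T_1$ as in (b). Fix $u_0$ and $\ell\ge3K/\delta$. By (7), if $I$ is congested then $\sum_uw^+(u)\cdot\xi(u)\ge2\delta\ell$.

Condition on $\mathcal F_{u_0}$, on the event that all ages in slot $u_0$ are at most $T_1$. Each term of the sum then has absolute value at most $6Nb\,g^*(T_1+\ell)$. The terms with $u$ in a fixed residue class modulo $F$ form a martingale difference sequence.

Apply Azuma's inequality to each class, and use $g^*(a)=O(a^{1/4})$. This gives constants $c,c'>0$, independent of $u_0$ and $\ell$, such that
$$\Pr\{I\text{ is congested}\}\le F\exp\big(-c\,\ell/g^*(T_1+\ell)^2\big)\le Fe^{-c'\sqrt\ell}.$$

If some age exceeds $T_1+\ell$ in slot $t$, then $t$ ends a congested interval of length at least $\ell$. The probability of this is at most $\sum_{\ell'\ge\ell}Fe^{-c'\sqrt{\ell'}}$, uniformly in $t$. Since $Q_i(t)\le2b\,a_i(t)$, part (c) follows. ∎
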